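# Quantum Graph Convolutional Networks: Tight One-Pass Memory Bounds on Bounded-Degree Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Quantum graph convolutional networks (QGCNs) act on an $N$-node graph with polylogarithmically many qubits, but this count leaves out the memory needed to load the graph. Starting from the analysis of San Sebastian Sein *et al.* [5], this work determines how much of the saving survives when the data are read once, in arbitrary order, and all memory is counted. We consider bounded-degree graphs, bounded features and labels spread over a constant fraction of the nodes, a fixed filter of order $p$, and a sufficiently small constant error. Up to polylogarithmic factors, evaluating the cost function takes $N^{1-1/(\lfloor p/2\rfloor+1)}$ qubits in the worst case. Classically it takes $N^{1-1/(\lceil p/2\rceil+1)}$ bits on regular graphs and $N^{1-1/(p+1)}$ bits on irregular ones. The exponential saving therefore ends after one hop, and on regular graphs there is no polynomial saving at any even order. The main ingredient is a nearly tight quantum one-way communication bound for products of signed permutations.

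## 1 Introduction

Graph convolutional networks classify the nodes of a graph by mixing their features along edges [1]. The Simplified and Linear Graph Convolutions (SGC and LGC) do this with one polynomial of the normalized adjacency matrix [2, 3]. Its degree $p$ is the number of hops over which information travels, and $p=2$ is the usual choice.

On large graphs, memory is a main obstacle. Liao *et al.* [4] proposed quantum versions of both models, and San Sebastian Sein *et al.* [5] analyzed their trainability and complexity. The latter find an exponential space reduction for every fixed $p$, and single out sparse graphs as a regime that escapes low-rank dequantization. They also flag an *input problem*: compiling the circuit requires the classical data, so the reduction is stated under an oracle or QRAM assumption.

Data streams offer a way to remove this assumption, since a quantum memory can absorb each item as it arrives. Exponential savings of this kind are known for Hidden Matching [6], for directed cuts [7, 8], and for learning from random samples [9]. For graph networks and graph filters, they are known when the graph is revealed after the features [10, 11]. The multi-hop results of [11] use a planner that holds the graph and whose memory is not counted.

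Quantum lower bounds for constant-length paths and cycles come from Boolean Hidden Hypermatching. With hyperedges of size $t$, this problem needs $\Omega(N^{1-1/t})$ bits [12] and $\Omega(N^{1-2/t})$ qubits [13, 14]; see [15, 16] for recent developments. On regular graphs it embeds into a $p$-hop convolution with $t=\lceil p/2\rceil+1$, which gives no quantum bound for two hops. Hypermatching also has a protocol with $\tilde O(N^{1-1/\lceil t/2\rceil})$ qubits [13, 15]. For $p=2$ and all $p\ge4$, no improved analysis of that embedding can reach the bounds proved here.

In this work, the one-pass memory of QGCNs on bounded-degree graphs is determined for every fixed order. Under the assumptions of Sec. 3, the contributions are:

- A quantum lower bound of $\tilde\Omega(N^{1-1/(\lfloor p/2\rfloor+1)})$ at small constant error, valid already on unions of cycles.
- A matching QRAM-free quantum algorithm for all bounded-degree graphs and all arrival orders.
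- Matching classical upper and lower bounds, for regular and for irregular graphs.
- For even or odd filters on regular graphs, the exact errors at which the worst-case exponents change.

Sec. 2 recalls the models and Sec. 3 defines the streaming task. Sec. 4 states and interprets the memory bounds. Sec. 5 presents the communication bound behind them, and Sec. 6 concludes. The proofs are in the Appendix.

## 2 Quantum Graph Convolutional Networks

Let $A$ be the adjacency matrix of a simple graph on $N$ nodes. Its normalized version with self-loops is
$$\hat A=\tilde D^{-1/2}(A+I)\tilde D^{-1/2},\qquad \tilde D=\operatorname{diag}(1+\deg v),$$
and has spectrum in $[-1,1]$. Features and labels form matrices $X,Y\in\mathbb R^{N\times C}$ with rows $\mathbf x_v,\mathbf y_v$. Unlabeled nodes have $\mathbf y_v=0$.

A QGCN amplitude-encodes these matrices as unit vectors $|\psi_X\rangle,|\psi_Y\rangle$. It applies a real polynomial $P(\hat A)$ to the node register and a trainable unitary $U$ to the feature register. The cost function of [5] is
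$$\mathcal L(U)=-\operatorname{Re}\langle\psi_Y|P(\hat A)\otimes U|\psi_X\rangle=-\frac{\sum_{u,v}P(\hat A)_{vu}\operatorname{Re}\langle\mathbf y_v|U|\mathbf x_u\rangle}{\|X\|_F\|Y\|_F}.\tag{1}$$
The SGC has $P(\lambda)=\lambda^p$, and the LGC has a general polynomial of degree $p$.

## 3 The input problem as a data stream

The stream lists every edge, every nonzero row of $X$ and every nonzero row of $Y$ once, in arbitrary order. After one pass, the algorithm must output $\mathcal L(U)$ within additive error $\varepsilon$, with probability at least $2/3$. Its *space* is the number of bits plus qubits it keeps, in the worst case over graphs with at most $N$ nodes. The number of nodes is known in advance.

**Assumptions.** All degrees are at most $k$. Rows have norm at most $1$ and rational entries of $O(\log N)$ bits, and
$$\|X\|_F^2,\ \|Y\|_F^2\ \ge\ \tau N.$$
This corresponds to the constant labeled fraction assumed in [5]. The quantities $P,k,C,\tau,\varepsilon$ are fixed as $N$ grows, and hidden constants may depend on them. A tilde hides powers of $\log N$.

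**Note:** Some restriction on passes is needed for the question to be meaningful. With $p+2$ passes, a classical machine can collect the $p$-hop neighborhoods of $O(1)$ random nodes and estimate Eq. (1) in $O(\log N)$ bits.

## 4 Memory bounds

### 4.1 Bounds at small error

**Theorem 4.1.** *Let $P$ have degree $p\ge1$ and leading coefficient $\ell$, and let $k\ge2$. Define $t$ as follows.*

| Case | Memory | Graphs | $t$ |
|---|---|---|---|
| (i) | quantum | $k$-regular, or of maximum degree $\le k$ | $\lfloor p/2\rfloor+1$ |
| (ii) | classical | $k$-regular | $\lceil p/2\rceil+1$ |
| (iii) | classical | maximum degree $\le k$ | $p+1$ |

*(a) In each case, space $\tilde O(N^{1-1/t})$ suffices to estimate $\mathcal L(U)$ simultaneously for all $U$.*

*(b) Let $\tau\le1/(2p+2)$. In cases (i) and (ii), assume $\varepsilon<|\ell|(k+1)^{-p}$. In case (iii), assume $k\ge3$ and $\varepsilon<|\ell|\,24^{-p-1}$. Then space $\tilde\Omega(N^{1-1/t})$ is necessary, already for $U=I$.*

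Part (b) is proved in Appendices A and B, and part (a) in Appendix C. The quantum algorithm builds on the pair sketch and degree counters of [7, 8], and on the pairing idea of [13]. The classical algorithms are variants of standard subgraph sampling (see [17]), and the classical lower bounds are reductions from [12]. The separation at $p=1$ is essentially that of [6, 8].

### 4.2 Interpreting the results

The exponents of $N$ for the first six orders are:

| $p$ | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|
| Quantum lower bound from [13], regular graphs | 0 | 0 | 1/3 | 1/3 | 1/2 | 1/2 |
| **Quantum** | **0** | **1/2** | **1/2** | **2/3** | **2/3** | **3/4** |
| Classical, regular graphs | 1/2 | 1/2 | 2/3 | 2/3 | 3/4 | 3/4 |
| Classical, irregular graphs | 1/2 | 2/3 | 3/4 | 4/5 | 5/6 | 6/7 |

**Regimes of advantage.** **(1)** One hop gives an exponential saving. **(2)** On regular graphs, an even order gives at most a polylogarithmic saving. **(3)** In all other cases the saving is polynomial. On regular graphs it is worth exactly one hop, since an odd order $p$ costs a quantum machine what order $p-1$ costs a classical one.

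For example, the two-hop SGC needs $\Omega(\sqrt{N/\log N})$ qubits for any $\varepsilon<1/9$, even if the graph is a disjoint union of hexagons.

**Trainability.** The obstruction is unrelated to barren plateaus. Place the hard data of Appendix B.1 in the first of two feature coordinates, and let $U(\theta)$ be a plane rotation. Then $\mathcal L(\theta)=\zeta c\cos\theta$, where $\zeta$ is a hidden sign and $c$ is a known number with $|c|=\Theta(1)$. The gradient variance is $c^2/2$. Any $\theta$ with negative cost reveals $\zeta$, so the lower bounds (i) and (ii) also apply to finding such a parameter.

### 4.3 Generalizing the results to larger errors

At larger error, the degree of $P$ is replaced by its approximate degree. Write
$$\mathcal E_d(P)=\min_{\deg R\le d}\ \max_{|\lambda|\le1}|P(\lambda)-R(\lambda)|.$$

**Theorem 4.2.** *Let $d\ge1$.*

*(a) If $\varepsilon>\mathcal E_d(P)$, the upper bounds of Theorem 4.1 hold with $d$ in place of $p$.*

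*(b) If $P$ is even or odd and $\varepsilon<\mathcal E_{d-1}(P)$, there are constants $k,\tau$ for which the lower bounds (i) and (ii) hold on $k$-regular graphs with $d$ in place of $p$. For arbitrary $P$, the same is true when $\varepsilon<\mathcal E_{d-1}(P)/\sqrt2$.*

For every SGC on regular graphs, this gives both exponents, in the worst case over constant $k$ and $\tau$, at all but finitely many errors below $\mathcal E_0(P)$. Since $\mathcal E_1(\lambda^2)=1/2$, two hops need $\tilde\Omega(\sqrt N)$ qubits for every $\varepsilon<1/2$, although the cost lies in $[-1,1]$. The proof is in Appendix D.

## 5 Note on communication complexity

Fix $m\ge1$ and $0<\delta\le1/2$. In the *signed chain problem*, the following objects are independent and uniformly random:

- signed permutation matrices $\Pi_1,\Sigma_1,\dots,\Pi_m,\Sigma_m$ of size $n\times n$;
- a vector $z\in\{\pm1\}^n$ and a sign $\zeta$;
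- a set $T\subseteq[n]$ of size $L=\lceil(1-\delta)n\rceil$.

Put
$$f=\Pi_1\Sigma_1\cdots\Pi_m\Sigma_m z,\qquad w_a=\begin{cases}\zeta f_a,&a\in T,\\0,&a\notin T.\end{cases}$$
Alice holds $(\Pi_1,\dots,\Pi_m,z)$ and sends one message to Bob. He holds $(\Sigma_1,\dots,\Sigma_m,w)$ and must output $\zeta$. They may share randomness, but no entanglement.

**Theorem 5.1.** *Every quantum protocol that succeeds with probability at least $2/3$ sends*
$$\Omega_{m,\delta}\!\left(\frac{n}{(n\log n)^{1/(m+1)}}\right)\ \text{qubits}.$$

Classical sampling attains this up to logarithmic factors, by Theorem 4.1(ii) with $p=2m$ and the reduction in Appendix B.1.

The exponent comes from a parity argument. Against an $s$-qubit message, only functions of degree at most $s$ in each part of Alice's input matter. On these functions, multiplication by $f_a$ splits into a constant number of operators. Each has a weight, and each unit of weight gains a factor $s/n$ in its mean square. An operator and its adjoint have weights summing to $2m+1$, so one of them has weight at least $m+1$.

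Several ingredients have precedents. Tracking how many input rows a function depends on is the viewpoint of compressed oracles [18]. Splitting into creation, annihilation and diagonal parts is used for Rosenthal inequalities in free probability [19]. Treating one path at a time parallels the hybrid arguments of [16, 20].

## 6 Conclusion

When data loading is charged in a single pass, the exponential space reduction of QGCNs on bounded-degree graphs survives for exactly one hop at small error. Beyond that, quantum memory gives a polynomial saving or none, depending on the parity of the order and the regularity of the graph. The lower bounds cover every encoding and circuit.

The results concern worst-case arrival orders and fixed $p$. Random orders, growing $p$, unbounded degrees and the trade-off with the number of passes are not treated here.

---

# APPENDIX

## A Detailed lower bound calculations

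Write $\xi=(\Pi_1,\dots,\Pi_m,z)$ and $\omega=(a,\Sigma_1,\dots,\Sigma_m)$, where $a\in[n]$ is uniform and independent of the rest. Let $f(\xi,\omega)=f_a$. For an integer $1\le s\le n$, set
$$\rho=s/n,\qquad \kappa=3\cdot5^m\rho^{(m+1)/2}.$$

### A.1 An operator bound for one path

**Lemma A.1.** *Let $B_\omega$ be Hermitian operators on $s$ qubits, and let $H(\xi)=\mathbb E_\omega[f(\xi,\omega)B_\omega]$. Then*
$$\left(\mathbb E_\xi\|H(\xi)\|^{2s}\right)^{1/(2s)}\le\kappa\,\|\mathbb E_\omega B_\omega^2\|^{1/2}.$$

*Proof.* **Independent rows.** Let $\Phi$ be a matrix whose rows are independent and uniform among the $2n$ signed standard basis vectors. Lemma E.1 couples it to a uniform signed permutation $\Pi$ so that $\mathbb E[\Phi\mid\Pi]=c\Pi$, with $c>3/5$. The function $H$ is linear in each $\Pi_l$. By Jensen's inequality, we may replace the $\Pi_l$ by independent copies $\Phi_l$ of $\Phi$, at the cost of a factor $(5/3)^m$.

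**Restricting the degree.** On the $L^2$ space of one matrix $\Phi$, let $\mathsf E_a$ average over row $a$, and let $\mathsf D_a=I-\mathsf E_a$. These are commuting orthogonal projections. Let $\mathcal V$ be the span of the functions that depend on at most $s$ rows. It is the spectral subspace of $\sum_a\mathsf D_a$ for eigenvalues at most $s$, so
$$\sum_a\|\mathsf D_a\psi\|^2\le s\|\psi\|^2\qquad(\psi\in\mathcal V).\tag{2}$$
Define projections and a space $\mathcal V'$ in the same way for the coordinates of $z$.

Let $\mathbf H$ be the compression of multiplication by $H$ to $\mathcal V^{\otimes m}\otimes\mathcal V'\otimes\mathbb C^{2^s}$. For every basis vector $e$ of $\mathbb C^{2^s}$ and every $j\le s$, the function $H^je$ lies in this space. Hence $H^se=\mathbf H^s(1\otimes e)$, and
$$\mathbb E\|H\|^{2s}\le\mathbb E\operatorname{Tr}H^{2s}=\sum_e\mathbb E\|H^se\|^2\le2^s\|\mathbf H\|^{2s}.\tag{3}$$

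**Splitting the entries.** Since $\mathsf E_a\Phi_{ab}\mathsf E_a=0$, multiplication by $\Phi_{ab}$ is the sum of
$$\Phi^{(0)}_{ab}=\mathsf D_a\Phi_{ab}\mathsf E_a,\qquad\Phi^{(1)}_{ab}=\mathsf D_a\Phi_{ab}\mathsf D_a,\qquad\Phi^{(2)}_{ab}=\mathsf E_a\Phi_{ab}\mathsf D_a.$$
Multiplication by $z_a$ exchanges the ranges of $\mathsf E_a$ and $\mathsf D_a$, so it is the sum of
$$z_a^{(0)}=\mathsf D_az_a\mathsf E_a,\qquad z_a^{(1)}=\mathsf E_az_a\mathsf D_a.$$
From now on these symbols denote the compressions to $\mathcal V$ and $\mathcal V'$. They satisfy
$$\frac1n\sum_{a,b}\Phi^{(t)\dagger}_{ab}\Phi^{(t)}_{ab}\preceq\rho^tI,\qquad\frac1n\sum_a z_a^{(t)\dagger}z_a^{(t)}\preceq\rho^tI.\tag{4}$$
For $t=0,1$, this follows from $\sum_b\Phi_{ab}^2=z_a^2=1$ and Eq. (2). For $t=2$, note that the functions $\sqrt n\,\Phi_{ab}$, $b\in[n]$, are orthonormal functions of row $a$. Bessel's inequality, with the other rows fixed, gives
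$$\sum_b\|\mathsf E_a\Phi_{ab}\mathsf D_a\psi\|^2\le\frac1n\|\mathsf D_a\psi\|^2.$$
The left side of Eq. (4) is therefore at most $s/n^2\le\rho^2$.

**Choosing a side.** For $\mathbf t\in\{0,1,2\}^m\times\{0,1\}$, put $a_1=a$ and define
$$F^{\mathbf t}_\omega=\sum_{b_1,a_2,\dots,b_m,a_{m+1}}\ \prod_{l=1}^m\Sigma_l(b_l,a_{l+1})\ \Phi^{(t_1)}_{a_1b_1}\otimes\cdots\otimes\Phi^{(t_m)}_{a_mb_m}\otimes z^{(t_{m+1})}_{a_{m+1}}.$$
Then $\mathbf H=\sum_{\mathbf t}\mathbb E_\omega[F_\omega^{\mathbf t}\otimes B_\omega]$.

A uniform signed permutation satisfies $\mathbb E[\Sigma(b,a)\Sigma(b',a')]=\delta_{bb'}\delta_{aa'}/n$. Averaging over $a_1$ supplies one more factor $1/n$. Thus $\mathbb E_\omega F_\omega^{\mathbf t\dagger}F_\omega^{\mathbf t}$ is the tensor product of $m+1$ left-hand sides of Eq. (4), and
$$\mathbb E_\omega F_\omega^{\mathbf t\dagger}F_\omega^{\mathbf t}\preceq\rho^{|\mathbf t|}I,\qquad|\mathbf t|=\sum_lt_l.$$
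Applying Cauchy–Schwarz to $\mathbb E_\omega\langle(I\otimes B_\omega)\phi,(F^{\mathbf t}_\omega\otimes I)\psi\rangle$ gives
$$\|\mathbb E_\omega F_\omega^{\mathbf t}\otimes B_\omega\|\le\rho^{|\mathbf t|/2}\,\|\mathbb E_\omega B_\omega^2\|^{1/2}.\tag{5}$$

The adjoint of this term is the term indexed by $(2-t_1,\dots,2-t_m,1-t_{m+1})$, whose weight is $2m+1-|\mathbf t|$. The two terms have the same norm, and one has weight at least $m+1$. So Eq. (5) holds for every $\mathbf t$ with $m+1$ in place of $|\mathbf t|$.

There are $2\cdot3^m$ terms. With Eq. (3) and the first step, the total constant is $2\sqrt2\cdot5^m\le3\cdot5^m$. ∎

### A.2 Information about one path

Let $h_2$ denote the binary entropy.

**Lemma A.2.** *Let a register $Q$ hold an arbitrary $s$-qubit state $\Lambda_\xi$. Then $I(f_a:Q\mid\omega)\le h_2(\beta/2)$ for some $\beta\in[0,1]$ with*
$$\beta\le\max\{8\kappa^2,\,2^{-s}\}.$$

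*Proof.* For each $\omega$ the sign $f_a$ is uniform. The two conditional states of $Q$ are $\bar\Lambda\pm\Delta_\omega$, where $\bar\Lambda=\mathbb E_\xi\Lambda_\xi$ and $\Delta_\omega=\mathbb E_\xi[f(\xi,\omega)\Lambda_\xi]$. Lemma E.2 provides numbers $\beta_\omega$ and Hermitian contractions $B_\omega$. Put $\beta=\mathbb E\beta_\omega$ and $V=\mathbb EB_\omega^2$. Concavity of $h_2$ gives the information bound, and
$$\mathbb E_\xi\operatorname{Tr}(\Lambda_\xi H(\xi))=\beta,\qquad\operatorname{Tr}(\bar\Lambda V)\le\beta.$$

Suppose that $\beta>2^{-s}$. Define
$$G=V+\beta I,\qquad\tilde B_\omega=G^{-1/2}B_\omega G^{-1/2},\qquad\tilde H=G^{-1/2}HG^{-1/2}.$$
Since $G^{-1}\preceq\beta^{-1}I$ and $V\preceq G$, we have $\mathbb E\tilde B_\omega^2\preceq\beta^{-1}I$. The function $u(\xi)=\operatorname{Tr}(\Lambda_\xi G)$ satisfies $0\le u\le2$ and $\mathbb Eu\le2\beta$. By Hölder's inequality and Lemma A.1 applied to $\tilde B_\omega$,
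$$\begin{aligned}\beta\le\mathbb E\big[u\|\tilde H\|\big]&\le(\mathbb Eu)^{1-1/(2s)}\left(\mathbb E\big[u\|\tilde H\|^{2s}\big]\right)^{1/(2s)}\\&\le2\kappa\,\beta^{1/2-1/(2s)}\le2\sqrt2\,\kappa\sqrt\beta.\end{aligned}$$
Hence $\beta\le8\kappa^2$. ∎

### A.3 Proof of Theorem 5.1

Fix the shared randomness by averaging, and let the message $Q$ have $s$ qubits. Pad it so that $s\ge(m+1)\log_2n$. We may assume $s\le\delta n$.

List $T$ in uniformly random order as $i_1,\dots,i_L$, and put $O=(\Sigma_1,\dots,\Sigma_m,i_1,\dots,i_L)$. Let $\Xi_\zeta$ be the joint state of $O$, $Q$ and $(w_{i_1},\dots,w_{i_L})$, given $\zeta$. Let $\Xi_0$ be the same state with the last string replaced by independent uniform signs. It does not depend on $\zeta$. The chain rule gives the relative entropy
$$D(\Xi_\zeta\|\Xi_0)=\sum_{j=1}^L\left[1-S(f_{i_j}\mid Q,O,f_{i_1},\dots,f_{i_{j-1}})\right],\tag{6}$$
where $S$ is the conditional von Neumann entropy.

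Trace each of the rows $i_1,\dots,i_{j-1}$ through the product defining $f$. Let $\Gamma_j$ record these indices, together with the matrix entries and coordinates of $z$ encountered. It determines $f_{i_1},\dots,f_{i_{j-1}}$, and conditioning on it can only increase the $j$-th summand.

Conditioning on $\Gamma_j$ fixes $j-1$ nonzero entries of every matrix and $j-1$ coordinates of $z$. After deleting the corresponding rows and columns, what remains is a uniform chain of size $n-j+1>\delta n$. The row $i_j$ is uniform in this chain, and the message depends only on Alice's remaining input. The later indices are independent of everything else given $i_1,\dots,i_j$, so they can be dropped.

Lemma A.2 therefore applies. The padding ensures $2^{-s}\le(s/n)^{m+1}$, so $\beta=O((s/n)^{m+1})$. Using $h_2(x)\le x\log_2(e/x)$, Eq. (6) becomes
$$D(\Xi_\zeta\|\Xi_0)=O\!\left(n\,(s/n)^{m+1}\log n\right).$$

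Success probability $2/3$ puts $\Xi_+$ and $\Xi_-$ at trace distance at least $1/3$. One of them is at distance at least $1/6$ from $\Xi_0$, so its relative entropy is $\Omega(1)$ by the quantum Pinsker inequality. This is the stated bound on $s$. As $m\ge1$, the bound is polynomial in $n$, and the padding is immaterial. ∎

## B Hard graphs

Here we prove Theorem 4.1(b). Only one feature coordinate is used, so $X$ and $Y$ are vectors $x$ and $y$. A streaming algorithm gives a one-way protocol: Alice runs it on her items and sends its memory to Bob, who supplies the rest.

The classical bounds use the following result.

**Hidden Hypermatching [12].** *Let $t\ge2$ be fixed and let $2t$ divide $n$. Alice holds $z\in\{\pm1\}^n$. Bob holds a partition of $[n]$ into sets $e$ of size $t$, with signs $\chi_e$. They are promised that $\chi_e\prod_{a\in e}z_a=\zeta$ for all $e$. Every bounded-error randomized one-way protocol for $\zeta$ sends $\Omega(n^{1-1/t})$ bits.*

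### B.1 Regular graphs

Given signed permutation matrices $M_1,\dots,M_p$, take nodes $(i,a,\sigma)$ with $0\le i\le p$, $a\in[n]$ and $\sigma=\pm1$. Whenever $M_i(a,b)\ne0$, insert the edges
$$(i-1,a,\sigma)\sim(i,b,\sigma M_i(a,b)).\tag{7}$$
Also join $(i,a,+)$ to $(i,a,-)$ for $i\in\{0,p\}$. The result is a union of cycles of length $2p+2$. Given vectors $w$ and $z$, set
$$y(0,a,\sigma)=\sigma w_a,\qquad x(p,a,\sigma)=\sigma z_a,$$
with all other values zero. Finally, take the Cartesian product with the complete graph $K_{k-1}$, copying $x$ and $y$. The graph is now $k$-regular, with $N=2(k-1)(p+1)n$.

A walk of at most $p$ steps between the two supports must advance one layer at every step. Therefore
$$\mathcal L(I)=-\frac{\ell}{(k+1)^p}\cdot\frac{w^TM_1\cdots M_pz}{\|w\|\,\|z\|}.\tag{8}$$
If $\|w\|^2,\|z\|^2\ge n/2$, the norm assumption holds with $\tau=1/(2p+2)$.

**Quantum bound.** There is nothing to prove for $p=1$. Otherwise let $m=\lfloor p/2\rfloor$. Take $\Pi_1,\Sigma_1,\dots,\Pi_m,\Sigma_m$ as the first $2m$ matrices, followed by $I$ if $p$ is odd. Alice supplies the features and her edges. The last fraction in Eq. (8) equals $\zeta\sqrt{L/n}$. For small enough $\delta$ we have $|\mathcal L(I)|>\varepsilon$, so the estimate reveals $\zeta$. Theorem 5.1 gives case (i).

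**Classical bound.** Let $t=\lceil p/2\rceil+1$. Let $R$ be a permutation matrix that cycles each of Bob's sets, and let $\chi$ be the diagonal matrix with entry $\chi_e$ on $e$. Take $w=z$ and the $2t-3\le p$ matrices
$$\chi R,\ \operatorname{diag}(z),\ R,\ \dots,\ \operatorname{diag}(z),\ R,$$
followed by $I$ if needed. Alice now also supplies the labels. Every term in the numerator of Eq. (8) equals $\chi_e\prod_{a\in e}z_a=\zeta$. This gives case (ii).

**Note:** Negative or zero entries are not essential. Encode the values $+1,-1,0$ as $|1\rangle,|2\rangle,|3\rangle$ for features, and as $|1\rangle,|2\rangle,|4\rangle$ for labels. Then $\langle\mathbf y_v|\mathbf x_u\rangle=(x_uy_v+|x_uy_v|)/2$, and the second term adds a known constant to the cost. Both bounds thus hold for one-hot data with $C=4$, at a smaller constant error.

### B.2 Irregular graphs

Let $t=p+1$. For each $a\in[n]$ and sign $\sigma$, take $2^{t-2}$ nodes named $(a,\sigma)$, each with a private partner node. Alice joins such a node to its partner exactly when $z_a=\sigma$.

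For each set $e=\{a_0,\dots,a_p\}$ and each sign vector with $\prod_i\sigma_i=\chi_e$, Bob inserts a path through nodes named $(a_0,\sigma_0),\dots,(a_p,\sigma_p)$. Every name occurs $2^{t-2}$ times, so the paths can be chosen disjoint. He sets $x=1$ on their first nodes and $y=1$ on their last nodes. Degrees are at most $3$, and $\|x\|^2=\|y\|^2=N/(2t)$.

Each path contributes $\ell\prod_i(\alpha_i+\beta_i\sigma_iz_{a_i})$ to $y^TP(\hat A)x$. Here an inner factor takes the values $1/3$ and $1/4$, and an end factor takes the values $2^{-1/2}$ and $3^{-1/2}$. In particular $|\beta_i|\ge1/24$. Averaging over the sign vectors cancels every product of a nonempty proper subset of the $\sigma_i$, so
$$\mathcal L(I)=-\ell\Big(\prod_i\alpha_i+\zeta\prod_i\beta_i\Big).$$
An estimate within $\varepsilon<|\ell|\,24^{-t}$ reveals $\zeta$, which gives case (iii). ∎

## C Streaming algorithms

Here we prove Theorem 4.1(a).

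### C.1 Reduction to weighted paths

The norms in Eq. (1) are obtained from running sums. It suffices to estimate $y^TP(\hat A)x$ within $\eta N$ for each pair of columns $x,y$, with arbitrarily small constant $\eta$ and failure probability.

Expanding every factor $A+I$ writes this quantity as a fixed linear combination of sums
$$Z=\sum_{\text{walks }v_0,\dots,v_j}x_{v_0}y_{v_j}\prod_{i=0}^j(1+\deg v_i)^{-c_i},\qquad j\le p,\quad c_i\ge0.$$
For $j=0$, it is enough to follow $O(1)$ nodes sampled in advance. Assume $j\ge1$.

Form a layered graph with nodes $(v,i)$, $0\le i\le j$. Each stream edge produces two *arcs* between every two consecutive layers. Each feature or label produces a *value* at the corresponding node of layer $0$ or $j$, respectively. Arcs and values are called *items*, and are processed one at a time.

Now $Z=\sum_\gamma\prod_{u\in\gamma}g(u)$, where $\gamma$ ranges over paths with one node in each layer. The weight $g(u)\in[-1,1]$ is a known function of the number of arcs at $u$. In the two end layers it is also multiplied by the value at $u$, taken to be zero if none arrives. There are $O(N)$ paths, and each meets $O(1)$ others.

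Each algorithm below has a rate $\rho$ and uses $\tilde O(\rho N)$ space in expectation. It produces an unbiased estimator with one term per path. Each term has second moment $O(\rho^{-t})$, and terms of node-disjoint paths are uncorrelated. Hence
$$\operatorname{Var}\hat Z=O(N\rho^{-t}).$$
Take $\rho=KN^{-1/t}$ for a large constant $K$. Chebyshev's inequality gives the required accuracy. Aborting at a large multiple of the expected space gives the worst-case space bound.

### C.2 Classical algorithms

**Irregular graphs.** Select layered nodes with probability $\rho$, using a $2(j+1)$-wise independent hash function. Store every item at a selected node. Count each fully selected path with its weight times $\rho^{-(j+1)}$. This achieves $t=p+1$.

**Regular graphs.** Degrees are known, so a path of nonzero weight is determined by $j+2$ consecutive items: a value, $j$ arcs and a value. Call one of them a *valley* if it arrives before its neighbors in this list. A path has $r\le\lceil(j+2)/2\rceil$ valleys.

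Mark each arriving item independently with probability $\rho$, and store it with level $0$. If an unmarked item shares a node with stored items, give it one more than their least level, and store it if this level is at most $j+1$. Keep all arrival times. Each mark causes $O(1)$ items to be stored.

Every item of a path is reached from a valley along increasing arrival times. If all valleys are marked, the whole path is therefore stored and its valleys can be identified. Count exactly these paths, each with its weight times $\rho^{-r}$. This achieves $t=\lceil p/2\rceil+1$.

### C.3 Quantum algorithm

If $j$ is even, add a layer of isolated nodes of weight $1$, and append $(v_j,j+1)$ to each path, without an arc. Every path now has $2r$ nodes, where $r=\lfloor j/2\rfloor+1$. Let $M=2rN$ be the number of layered nodes.

**The sketch.** The *status* of a node is $q=(c,e)$, where $c$ counts its arcs so far and $e\in\{0,1\}$ records whether its value $h$ has arrived. Define $\alpha(u,q)=0$ unless $q$ is the current status of $u$. For the current status, let $\alpha(u,q)=1$ if $e=0$, and $\alpha(u,q)=h$ if $e=1$.

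A sketch has $O(\log N)$ qubits and starts as $M^{-1/2}\sum_u|u,0,0\rangle$. An arc increments the counter modulo $2k+1$ at its two endpoints. A value $h$ at $u$ applies, controlled on $u$, a unitary on the last register with
$$|0\rangle\mapsto h|1\rangle+\sqrt{1-h^2}\,|2\rangle.$$
Without measurements, the amplitude of $|u,q\rangle$ is thus $\alpha(u,q)/\sqrt M$.

A *query* to $(u,q),(u',q')$ measures the projectors onto $(|u,q\rangle\pm|u',q'\rangle)/\sqrt2$ and their complement. On outcome $\pm$, the sketch is discarded. The complement projector deletes these two amplitudes and leaves the others unchanged.

**Types of paths.** Scan the arcs of a path in order of arrival, selecting an arc if it shares no node with one already selected. The selected arcs are the *early pairs*. Pair the remaining nodes in order of layer to get the *late pairs*. There are $r$ pairs in total.

The *type* of a path consists of the arrival order of its arcs and one status per node. For an early pair the status is taken just before its arc is applied, and for a late pair at the end of the stream. There are $O(1)$ types, and their contributions to $Z$ are estimated in parallel. Fix one type. For each of its $r$ pairs, keep a separate bank with an independent $\operatorname{Poisson}(\rho M)$ number of sketches.

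**Early pairs.** Whenever an arc $uu'$ arrives between the two layers of an early pair, query all sketches of that bank with the prescribed statuses $q,q'$. Then apply the arc. Let $W$ be the number of $+$ outcomes minus the number of $-$ outcomes. If $W\ne0$, store $W$, the arc and all later items at $u$ and $u'$, with their arrival times. Each such event uses up a sketch, so this storage is within budget.

Earlier queries do not affect the amplitudes being queried. Indeed, within one bank a node $u$ is queried with only one status $q$. Its amplitude changes only if $q$ is its current status. Its counter then increases, so it never has status $q$ again.

A sketch therefore gives outcome $\pm$ at a given query with overall probability $(\alpha\pm\alpha')^2/(2M)$, where $\alpha=\alpha(u,q)$ and $\alpha'=\alpha(u',q')$. By Poisson splitting, the counts for all queries and signs are independent Poisson variables. Consequently
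$$\mathbb EW=2\rho\,\alpha\alpha',\qquad\mathbb EW^2=O(\rho).\tag{9}$$

**Late pairs.** A *candidate* is a path with the prescribed arrival order whose early pairs all have $W\ne0$. Every unselected arc meets a selected arc that arrived earlier. All arcs of a candidate are thus stored, and the candidates can be listed at the end of the stream.

Color them greedily with a fixed number $K'=O(1)$ of colors, so that candidates of one color are node-disjoint. Give each sketch of a late bank a uniformly random color. Query it, with the prescribed statuses, on the corresponding pair of each candidate of that color. For each candidate, let $W$ be $K'$ times the signed count.

Conditioned on the early outcomes, these variables are independent and satisfy Eq. (9). Their laws do not depend on the coloring. For the analysis, they may therefore be regarded as independent variables drawn in advance for every path.

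**The estimator.** For a node $u$ of a path, let $\tilde g(u)\in[-1,1]$ be its weight as computed from its prescribed status and the items arriving afterwards. If that status has $e=1$, omit the value factor. This is computable for every candidate. The product $\alpha(u,q)\tilde g(u)$ equals $g(u)$ if the prescribed status is correct, and zero otherwise. Output
$$\hat Z=(2\rho)^{-r}\sum_{\text{candidates }\gamma}\ \prod_{\text{pairs of }\gamma}W\ \prod_{u\in\gamma}\tilde g(u).$$
The sum may be extended to all paths with the prescribed arrival order, since the added terms vanish. By Eq. (9) and independence of the banks, its mean is the total weight of the paths of the fixed type. Each term has second moment $O(\rho^{-r})$, and terms of node-disjoint paths are independent.

This achieves $t=\lfloor p/2\rfloor+1$. The algorithm applies polynomially many gates, so inverse-polynomial gate precision suffices. ∎

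## D Generalizing the bounds across accuracies

Here we prove Theorem 4.2. For part (a), replace $P$ by its best approximation of degree at most $d$. This changes Eq. (1) by at most $\mathcal E_d(P)$, and Appendix C applies.

For part (b), we follow Montanaro and Shao [21] in turning a dual certificate into a tridiagonal matrix. That matrix is then realized by an unweighted regular graph.

**The tridiagonal matrix.** By duality for best uniform approximation, there is a finitely supported signed measure $\nu$ on $[-1,1]$ of total variation $1$ that annihilates polynomials of degree below $d$ and has $\int P\,d\nu=\mathcal E_{d-1}(P)$. Let $\mu$ be the average of $|\nu|$ and its reflection, and let $\varphi=d\nu/d\mu$. Then $|\varphi(\lambda)|+|\varphi(-\lambda)|=2$ on the support and $\int|\varphi|\,d\mu=1$. Hence $\|\varphi\|_{L^2(\mu)}\le\sqrt2$.

If $P$ is even or odd, replace $\varphi$ by its part of the same parity. This preserves $\int P\varphi\,d\mu$ and the orthogonality to low degrees, and gives $|\varphi|\le1$.

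In the basis of orthonormal polynomials of $\mu$, indexed by $0,\dots,D$, multiplication by $\lambda$ is a symmetric tridiagonal matrix $J$ with $\|J\|\le1$. Its entries next to the diagonal are positive. Its diagonal is zero because $\mu$ is symmetric. The coordinate vector $\mathbf g$ of $\varphi$ vanishes at indices below $d$, and under either hypothesis of part (b),
$$(P(J)\mathbf g)_0=\mathcal E_{d-1}(P)>\varepsilon\|\mathbf g\|.$$

Shrink $J$ slightly. Its Perron vector $\phi>0$ then satisfies $J\phi<\phi$ entrywise. Perturb $J,\phi,\mathbf g$ to be rational, keeping symmetry, the zero patterns and both strict inequalities. Rescale so that $\phi$ is integral and $|g_i|\le1$. Choose a large even $k$ such that
$$k_{ij}=kJ_{ij}\phi_j/\phi_i\qquad(|i-j|=1)$$
are even integers, and such that $J'=(I+kJ)/(k+1)$ still satisfies
$$(P(J')\mathbf g)_0>\varepsilon\|\mathbf g\|.\tag{10}$$

**The graph.** Take layers $0,\dots,D$ with the edges of Eq. (7), where $M_i=I$ for $i>d$. Replace each node of layer $i$ by a cloud of $k\phi_i^2$ nodes. Replace each edge between layers $i$ and $j$ by a simple bipartite graph with degrees $k_{ij}$ and $k_{ji}$. It exists because $\phi_i^2k_{ij}=\phi_j^2k_{ji}$ and both degrees are below $k$.

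A node of layer $i$ lacks an even number $2r_i=k-\sum_jk_{ij}>0$ of edges. Add an $r_i$-regular graph inside each cloud, and an $r_i$-regular bipartite graph between the clouds $(i,a,+)$ and $(i,a,-)$. These edges do not depend on the players' inputs. The graph is $k$-regular and has $\Theta(n)$ nodes.

Represent $(u_0,\dots,u_D)\in(\mathbb R^n)^{D+1}$ by the node vector equal to $\sigma u_i(a)/\phi_i$ on the cloud $(i,a,\sigma)$. This multiplies all inner products by $2k$. The two kinds of added edges cancel on such vectors. Thus $A/k$ acts as the symmetric block tridiagonal matrix with blocks $J_{i-1,i}M_i$ above the diagonal. After the orthogonal substitution $u_i\mapsto M_1\cdots M_iu_i$, the matrix $\hat A$ acts as $J'\otimes I$.

Let $y$ represent $(w,0,\dots,0)$, and let $x$ represent $(g_0z,\dots,g_Dz)$. Their entries lie in $[-1,1]$ and their squared norms are $\Omega(N)$. Since $g_i=0$ for $i<d$,
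$$\mathcal L(I)=-\frac{(P(J')\mathbf g)_0}{\|\mathbf g\|}\cdot\frac{w^TM_1\cdots M_dz}{\|w\|\,\|z\|}.$$
By Eq. (10), the first fraction exceeds $\varepsilon$. Both reductions of Appendix B.1 now apply with $d$ in place of $p$. ∎

## E Helper lemmas

### E.1 From permutations to independent rows

**Lemma E.1.** *Let $\Phi$ have $n$ independent rows, each uniform among the signed standard basis vectors of $\mathbb R^n$. It can be coupled to a uniform signed permutation matrix $\Pi$ so that $\mathbb E[\Phi\mid\Pi]=c\Pi$, where $c=1-(1-1/n)^n>3/5$.*

*Proof.* In each nonzero column of $\Phi$, select one nonzero entry uniformly. The selected entries form a partial signed permutation. Complete it uniformly at random, with fresh signs, to obtain $\Pi$.

The construction is invariant under left and right multiplication by fixed signed permutations. Hence $\Pi$ is uniform. Moreover, given $\Pi$, each of its nonzero entries was selected with the same probability, which does not depend on $\Pi$. This probability is the expected fraction $c$ of nonzero columns of $\Phi$. The signs of the unselected entries of $\Phi$ are uniform and independent of their positions and of $\Pi$, so these entries have conditional mean zero. ∎

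### E.2 An observable that controls the information

**Lemma E.2.** *Let a uniform sign be encoded in the states $\Lambda^\pm=\bar\Lambda\pm\Delta$. There are $\beta\in[0,1]$ and a Hermitian $B$ with $\|B\|\le1$ such that the mutual information between the sign and the state is at most $h_2(\beta/2)$, and*
$$\operatorname{Tr}(\Delta B)=\beta,\qquad\operatorname{Tr}(\bar\Lambda B^2)\le\beta.$$

*Proof.* Let $F=\|\sqrt{\Lambda^+}\sqrt{\Lambda^-}\|_1$. By Uhlmann's theorem, the two states have purifications with overlap $F$. Their equal mixture has eigenvalues $(1\pm F)/2$. Data processing then bounds the information by $h_2((1-F)/2)$, as in [22].

By the theorem of Fuchs and Caves [23], some POVM $\{M_o\}$ has outcome probabilities $p_o^\pm$ with $F=\sum_o\sqrt{p_o^+p_o^-}$. Write $p_o^\pm=p_o(1\pm c_o)$ with $|c_o|\le1$, and set
$$\beta=\sum_op_oc_o^2,\qquad B=\sum_oc_oM_o.$$
Then $1-F=\sum_op_o\big(1-\sqrt{1-c_o^2}\big)\le\beta$. Also $\|B\|\le1$ and $\operatorname{Tr}(\Delta B)=\beta$. Finally,
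$$\sum_oc_o^2M_o-B^2=\sum_o(c_oI-B)M_o(c_oI-B)\succeq0,$$
which gives $\operatorname{Tr}(\bar\Lambda B^2)\le\beta$. ∎
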